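# Prescribing the eigenvalues of positive dot-product kernels on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We solve the inverse eigenvalue problem for dot product kernels with nonnegative summable coefficients on $S^m$, $m\ge2$. Prescribe a lower and an upper bound for the eigenvalue of each degree, the upper bounds being summable with multiplicities. If any $s$ lower bounds and any $s+1$ upper bounds can be met by one such kernel, then a single kernel meets all the bounds, once the upper ones are multiplied by $1+1/s$. This factor is optimal for every $s\ge1$ and every $m$. The case $s=1$ classifies, by an explicit three-term inequality, the native spaces of those kernels that have no zero eigenvalue. When all the coefficients $b_n$ are positive, the order of the eigenvalues determines the order of the coefficients if and only if $b_{n+2}=o(b_n/n)$.*

**Keywords:** *sphere, dot product kernels, inverse eigenvalue problem, native spaces, total positivity.*

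## 1 Introduction

Fix $m\ge2$ and give the unit sphere $S^m\subset\mathbb R^{m+1}$ its rotation invariant probability measure $\sigma$. We denote by $\mathcal D$ the class of *positive dot product kernels*

$$K(x,y)=\sum_{n=0}^\infty b_n(x\cdot y)^n,\qquad b_n\ge0,\quad \sum_{n=0}^\infty b_n<\infty .$$

By Schoenberg's theorem ([21]), these are the continuous functions of $x\cdot y$ that are positive definite on spheres of all dimensions. They are also the kernels of infinitely wide neural networks with one hidden layer ([7, 22]).

The integral operator on $L^2(S^m,\sigma)$ generated by $K$ acts on the spherical harmonics of degree $k$ as multiplication by a number $\lambda_k(K)\ge0$. Let $d_k$ be the dimension of that space of harmonics. A nonnegative sequence $\{a_k\}$ has *finite trace* if $\sum d_ka_k<\infty$. The native space of $K$ consists of the harmonic expansions $\sum f_k$ with $\sum\|f_k\|^2/\lambda_k(K)<\infty$. Hence two kernels have the same native space exactly when their eigenvalues are comparable.

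The passage from coefficients to eigenvalues has been studied at length. Azevedo and Menegatto ([2, 3]) gave a series for $\lambda_k(K)$. Extending the Gaussian estimates of [17], they deduced that

$$\lambda_k(K)\asymp b_k\,2^{-k}k^{-(m-1)/2}\tag{1}$$

when $b_n/b_{n-1}=O(n^{-\delta})$ with $\delta>1/2$. Other decay regimes are treated in [4, 18, 20]. Each of these results concerns a special family of kernels, and none says which rates of decay can occur in $\mathcal D$.

An exact description of the sequences $\{\lambda_k(K)\}$ is implicit in Schoenberg's theorem and the recursions that raise the dimension (see [12]). It consists of linear inequalities of unbounded order, which do not survive multiplication of the terms by bounded factors. It therefore gives no criterion for a sequence to be an order of decay, or for a space to be a native space. To our knowledge, no such criterion was available.

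We show that the problem is local. Let $0\le\alpha_k\le\beta_k$, with $\{\beta_k\}$ of finite trace. Suppose that any $s$ of the inequalities $\lambda_k\ge\alpha_k$, together with any $s+1$ of the inequalities $\lambda_k\le\beta_k$, hold for some kernel in $\mathcal D$. Then one kernel $K\in\mathcal D$ satisfies

$$\alpha_k\le\lambda_k(K)\le\Big(1+\frac1s\Big)\beta_k\qquad\text{for all }k .$$

The factor does not depend on the dimension, and it cannot be lowered for any $s$ or $m$. Taking $s=1$, we obtain an explicit description of the positive eigenvalue sequences up to a factor 2. Letting $s\to\infty$, we describe them up to asymptotic equality.

The closest earlier results that we know belong to function theory. Erdős and Kővári ([8]) and Clunie and Kővari ([5]) approximated logarithmically convex growth functions, within constant factors, by power series with nonnegative coefficients; see also [1]. Our case $s=1$ is a spectral counterpart of their theorems. The general statement has the form of the finiteness principles of Whitney extension theory ([10]), where the version with a constant close to 1 is false ([11]).

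Section 2 collects the properties of the matrix that maps coefficients to eigenvalues. Section 3 proves the finiteness principle for all totally nonnegative matrices, and Section 4 transfers it to the sphere and proves its optimality. The three-term criterion is in Section 5. In Section 6 we show that, for strictly positive coefficients, the exponent $1/2$ of [2, 3] marks the exact threshold for uniqueness in the inverse problem. We close with examples.

## 2 The matrix of eigenvalues

In this section, we record what is needed about the numbers $\mu(k,n):=\lambda_k((x\cdot y)^n)$. The standard facts on spherical harmonics are in [6].

We have $\lambda_k(K)=\sum_nb_n\mu(k,n)$, and $\mu(k,n)=0$ unless $n-k$ is even and nonnegative. In that case, the formula of [3], simplified by the duplication formula and normalized so that $\mu(0,0)=1$, reads

$$\mu(k,n)=\frac{\Gamma\big(\frac{m+1}2\big)\,n!}{2^n\,\big(\frac{n-k}2\big)!\;\Gamma\big(\frac{n+k+m+1}2\big)} .$$

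For such $k$ and $n$ it follows that

$$\frac{\mu(k+2,n)}{\mu(k,n)}=\frac{n-k}{n+k+m+1},\tag{2}$$

$$\frac{\mu(k,n+2)}{\mu(k,n)}=\frac{(n+1)(n+2)}{(n+2-k)(n+k+m+1)} .\tag{3}$$

The quotient (2) increases to 1 with $n$, and the quotient (3) increases with $k$. In particular $\lambda_{k+2}(K)\le\lambda_k(K)$. Even and odd indices do not interact.

If $P_k$ is the Legendre polynomial of $S^m$ with $P_k(1)=1$, then $t^n=\sum_kd_k\mu(k,n)P_k(t)$. Thus

$$\sum_kd_k\,\mu(k,n)=1,\qquad \sum_kd_k\lambda_k(K)=\sum_nb_n .\tag{4}$$

Also $\mu(k,n)\le\int|x\cdot y|^n\,d\sigma(y)\to0$ as $n\to\infty$.

A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if all are positive. The first lemma is an instance of the total positivity of birth and death chains ([13]).

**Lemma 2.1** *The matrix $(\mu(k,n))$, with $k$ and $n$ restricted to one parity, is totally nonnegative.*

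**Proof** We may work with $(d_k\mu(k,n))$. By the recurrence

$$tP_k=\frac{k+m-1}{2k+m-1}P_{k+1}+\frac{k}{2k+m-1}P_{k-1},$$

multiplication by $t$ maps Legendre coefficients of one parity to those of the other through a nonnegative bidiagonal matrix. By the Cauchy–Binet formula, multiplication by $t^2$ acts through a totally nonnegative matrix $T$. The columns of our matrix are $e,Te,T^2e,\dots$, where $e=(1,0,0,\dots)^{\top}$. If $[e,\dots,T^je]$ is totally nonnegative, so is $[Te,\dots,T^{j+1}e]$. Placing the column $e$ in front preserves the property, and induction finishes the proof. ∎

**Lemma 2.2** *Any finitely many eigenvalues of a kernel in $\mathcal D$ are shared by a polynomial kernel in $\mathcal D$.*

**Proof** The vector of these eigenvalues is a convergent series $\sum b_nv_n$ in a finite dimensional space. Among the $v_n$ with $b_n>0$, choose a basis of their span. A remote tail of the series is a small vector of this span. It can be absorbed by small changes in the positive coefficients of the basis vectors. ∎

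**Lemma 2.3** *Let $\{\beta_k\}_{k\ge\kappa}$ have finite trace, and let $K_N\in\mathcal D$ satisfy $\lambda_k(K_N)\le\beta_k$ for $\kappa\le k\le N$. Then there is $K\in\mathcal D$ such that, along a subsequence, $\lambda_k(K_N)\to\lambda_k(K)$ for all $k\ge\kappa$.*

**Proof** We discard the coefficients of index below $\kappa$, which do not affect these eigenvalues. For $N\ge n\ge\kappa$, the $n$-th coefficient of $K_N$ is at most $\beta_n/\mu(n,n)$. So, along a subsequence, it converges to some $b_n$ for every $n$.

Fix $k\ge\kappa$ and $l>k$ of the same parity. By (2), there is $n_0$ with $\mu(k,n)\le2\mu(l,n)$ for $n\ge n_0$. If $N\ge l$, the terms with $n\ge n_0$ contribute at most $2\beta_l$ to $\lambda_k(K_N)$. Since $\beta_l\to0$, we conclude that $\lambda_k(K_N)\to\sum_nb_n\mu(k,n)$.

Finally, $\sum_nb_n\sum_{k\ge\kappa}d_k\mu(k,n)\le\sum_{k\ge\kappa} d_k\beta_k$, and the inner sum on the left tends to 1 by (4). Hence $\sum b_n<\infty$. ∎

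## 3 A finiteness principle for totally nonnegative matrices

In this section, all matrices are finite and inequalities between vectors are entrywise. We write $\nu=\nu^+-\nu^-$ for the splitting of a vector into positive and negative parts. Two classical theorems of Whitney and Loewner will be used ([23, 16]; see also [19]).

* Every totally nonnegative matrix is a limit of totally positive matrices.
* Every invertible totally nonnegative matrix is a product of positive diagonal matrices and of matrices $\mathrm{Id}+tE_{ij}$ with $|i-j|=1$ and $t\ge0$. Here $E_{ij}$ is a matrix unit.

The next lemma concerns sections of a Laplace expansion. Inequalities of this kind go back to Gantmacher and Krein and were refined by Fallat and Vishwakarma ([9]). We prove the form that we need.

**Lemma 3.1** *Let $A$ be an invertible totally nonnegative matrix, $\nu$ the $c$-th row of $A^{-1}$, and $u$ any column of $A$. Extend both vectors by zero to all integer indices. Then $(-1)^{l-c}\nu_l\ge0$ for all $l$, and*

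$$\sum_{l=p}^{q}\nu_lu_l\ge0\qquad\text{whenever } p\le q \text{ and } p\equiv q\equiv c \pmod 2 .$$

**Proof** Both assertions hold for the identity matrix. We check that they persist when $A$ is multiplied on the left by one of the factors above. A positive diagonal factor changes neither the signs of the $\nu_l$ nor the products $\nu_lu_l$.

The factor $\mathrm{Id}+tE_{ij}$ replaces $u_i$ by $u_i+tu_j$ and $\nu_j$ by $\nu_j-t\nu_i$. Since $|i-j|=1$, the sign pattern of $\nu$ is kept. The $i$-th product gains $t\nu_iu_j$ and the $j$-th product loses the same amount. So the sum changes only if exactly one of $i,j$ lies in $[p,q]$, and that index is then an endpoint. If it is $i$, then $\nu_i\ge0$ and the change is $t\nu_iu_j\ge0$. If it is $j$, then $\nu_i\le0$ and the change is $-t\nu_iu_j\ge0$. ∎

**Theorem 3.2** *Let $M$ be totally nonnegative, $s\ge1$, and $0\le\alpha\le\beta$ vectors indexed by the rows of $M$. Assume one of the following.*

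(a) *For any sets $I^-$ and $I^+$ of at most $s$ and at most $s+1$ rows, respectively, some $b\ge0$ satisfies $Mb\ge\alpha$ on $I^-$ and $Mb\le\beta$ on $I^+$.*

(b) *We have $\alpha=\beta$, the rows of $M$ are linearly independent and at least $2s+1$ in number, and on any $2s+1$ consecutive rows the equation $Mb=\alpha$ has a solution $b\ge0$.*

*Then some $b\ge0$ satisfies $\alpha\le Mb\le(1+1/s)\beta$.*

**Proof** *Step 1: reduction.* Delete the zero columns of $M$. If none remains, then $\alpha=0$ and $b=0$ works. Repeating the last column if necessary, we may assume that there are at least as many columns as rows.

Let $\varepsilon>0$ and let $M'$ be totally positive and close to $M$. In case (a), only finitely many vectors $b$ are involved, so $M'$ satisfies (a) with the bounds $\max(\alpha-\varepsilon,0)$ and $\beta+\varepsilon$. In case (b), replace $\alpha$ by $\alpha+\varepsilon M\mathbf 1$. Each of the local systems then has full row rank and a strictly positive solution, and so does the corresponding system for $M'$.

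Suppose that the theorem holds for $M'$. The resulting vectors $b$ stay bounded as $\varepsilon\to0$ and $M'\to M$, because every column of $M$ has a positive entry. A limit point solves the original problem. From now on, $M$ is totally positive.

*Step 2: elementary vectors.* Call a row vector $\nu$ *admissible* if $\nu M\ge0$. For rows $I=\{i_0<\dots<i_q\}$ and a set $J$ of $q$ columns, let $\nu^{I,J}$ be the vector supported on $I$ with entries

$$\nu^{I,J}_{i_l}=(-1)^l\det M[I\setminus\{i_l\},J],$$

the empty determinant being 1. These entries are nonzero and alternate in sign. The $j$-th entry of $\nu^{I,J}M$ is zero if $j\in J$. Otherwise it is $(-1)^c\det M[I,J\cup\{j\}]$, where $c$ counts the elements of $J$ below $j$. Hence the admissibility of $\pm\nu^{I,J}$ depends on the sign and on $J$, but not on $I$. We call an admissible nonzero multiple of some $\nu^{I,J}$ *elementary*.

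Every admissible $\nu$ is a sum of elementary vectors whose nonzero entries have the signs of the corresponding entries of $\nu$. Indeed, the admissible vectors with this sign restriction form a pointed polyhedral cone, which is generated by its extreme rays. An extreme vector with support $I$ must annihilate $|I|-1$ columns, since otherwise it could be perturbed in two opposite directions, off its ray, within the cone. It is therefore elementary.

*Step 3: short vectors.* We claim that

$$\nu^-\cdot\alpha\le\nu^+\cdot\beta\tag{5}$$

for every admissible $\nu$ with at most $s$ negative and at most $s+1$ positive entries. In case (a), this follows from $0\le\nu Mb\le\nu^+\cdot\beta-\nu^-\cdot\alpha$ for a suitable $b$.

In case (b), the claim is that $\nu\cdot\alpha\ge0$. By Step 2 we may take $\nu=\pm\nu^{I,J}$ with $|I|\le2s+1$. We use induction on $\max I-\min I$, as in Popoviciu's treatment of divided differences. If $I$ consists of consecutive rows, the hypothesis applies. Otherwise choose $i\notin I$ between $\min I$ and $\max I$. Let $I'$ and $I''$ be obtained from $I\cup\{i\}$ by removing its largest and its smallest element, respectively.

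The vectors supported on $I\cup\{i\}$ that annihilate the columns in $J$ form a plane, so $\nu^{I,J}=c'\nu^{I',J}+c''\nu^{I'',J}$. The entries at $\min I$ and $\max I$ show that $c',c''>0$. With the sign chosen for $\nu$, both $\pm\nu^{I',J}$ and $\pm\nu^{I'',J}$ are admissible, and the induction hypothesis applies to them.

*Step 4: averaging.* Let $\nu$ be an elementary multiple of $\nu^{I,J}$, with $I$ of any size. Label the rows in $I$ by consecutive integers so that the positive entries of $\nu$ have even labels. For $w\in\mathbb Z$, let $\nu^{(w)}$ retain the entries labelled $2w,2w+1,\dots,2w+2s$ and vanish elsewhere.

Each $\nu^{(w)}$ is admissible. To see this, fix a column $j$ and choose $j'\notin J$ with $j\in J\cup\{j'\}$. The matrix $A=M[I,J\cup\{j'\}]$ is invertible, and $\nu A$ is a positive multiple of a coordinate vector. So $\nu$ is a positive multiple of a row of $A^{-1}$, and Lemma 3.1 gives $(\nu^{(w)}M)_j\ge0$.

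Every positive entry of $\nu$ occurs in exactly $s+1$ of the vectors $\nu^{(w)}$, and every negative entry in exactly $s$. Summing (5) over $w$, we obtain

$$s\,\nu^-\cdot\alpha\le(s+1)\,\nu^+\cdot\beta .\tag{6}$$

By Step 2, (6) holds for all admissible $\nu$.

If the closed cone $\{Mb:b\ge0\}$ missed the box $\{y:\alpha\le y\le(1+1/s)\beta\}$, separation would give an admissible $\nu$ that is negative on the whole box. The maximum of $\nu\cdot y$ on the box is $(1+1/s)\nu^+\cdot\beta-\nu^-\cdot\alpha$, so this contradicts (6). ∎

## 4 Prescribing the eigenvalues

In this section, we prove the main theorem, show that its constant is optimal, and draw two consequences.

**Theorem 4.1** *Let $s\ge1$, $\kappa\ge0$, and $0\le\alpha_k\le\beta_k$ for $k\ge\kappa$, with $\{\beta_k\}$ of finite trace. Assume one of the following.*

(a) *Whenever $I^-$ and $I^+$ are sets of at most $s$ and at most $s+1$ indices $k\ge\kappa$, all of one parity, some kernel in $\mathcal D$ has $\lambda_k\ge\alpha_k$ on $I^-$ and $\lambda_k\le\beta_k$ on $I^+$.*

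(b) *We have $\alpha_k=\beta_k$ for all $k\ge\kappa$, and for each such $k$ some kernel in $\mathcal D$ has $\lambda_l=\alpha_l$ for $l=k,k+2,\dots,k+4s$.*

*Then there is $K\in\mathcal D$ with*

$$\alpha_k\le\lambda_k(K)\le\Big(1+\frac1s\Big)\beta_k,\qquad k\ge\kappa .$$

**Proof** Fix a large $N$ and a parity. For the indices of that parity in $[\kappa,N]$, the hypothesis involves finitely many kernels. By Lemma 2.2 we may take them to be polynomials, of degree at most some $N'\ge N$. Let $M=(\mu(k,n))$, with $\kappa\le k\le N$ and $n\le N'$ of the chosen parity. This matrix is totally nonnegative by Lemma 2.1. Its rows are independent, since $\mu(k,k)>0$ and $\mu(k,n)=0$ for $n<k$.

Apply Theorem 3.2 to each parity and add the two resulting polynomials. This gives $K_N\in\mathcal D$ obeying the required bounds for $\kappa\le k\le N$. Lemma 2.3, used with the sequence $\{2\beta_k\}$, produces $K$. ∎

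The constant under (a) cannot be lowered, even if both bounds can be met on any $2s+2$ indices. The case $s=0$ below, in which $1/s$ is read as $\infty$, shows that testing pairs of indices gives no constant at all.

**Theorem 4.2** *Let $m\ge2$, $s\ge0$ and $1\le C<1+1/s$. There are finitely supported sequences $0\le\alpha_k\le\beta_k$ with the following properties. On any $2s+2$ indices, some kernel in $\mathcal D$ satisfies $\alpha_k\le\lambda_k\le\beta_k$. No kernel in $\mathcal D$ satisfies $\alpha_k\le\lambda_k\le C\beta_k$ for all $k$.*

**Proof** Choose $\gamma$ and an integer $N$ with $C<\gamma<1+1/s$ and $C(N+1)<\gamma N$. For a large integer $R$, put

$$p=2R^{2N+1},\qquad k_l=p-2R^{2N+1-l},\qquad n_l=p+2l,\qquad 0\le l\le 2N .$$

For even $n$, define $v(n)\in\mathbb R^{2N+1}$ by $v_l(n)=\omega_l\,\mu(k_l,n)$. The weights $\omega_l>0$ are chosen so that $v_l(n_l)=v_{l+1}(n_l)$ for $l<2N$. Since $k_0=0$, no $v(n)$ vanishes.

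By (2), the quotient $v_{l+1}(n)/v_l(n)$ is nondecreasing in $n\ge k_l$. By (3), passing from $n\ge k_{l+1}$ to $n+2$ multiplies it by at least

$$\frac{n+2-k_l}{2(n+2-k_{l+1})} .$$

For $n=n_l-2$ and $n=n_l$, this factor tends to infinity with $R$. Hence there is $\eta=\eta(R)\to0$ such that

$$v_{l+1}(n)\le\eta\, v_l(n)\quad(n<n_l),\qquad v_l(n)\le\eta\, v_{l+1}(n)\quad(n>n_l).$$

Let $e_0,\dots,e_{2N}$ be the coordinate vectors and put $e_{-1}=e_{2N+1}=0$. After division by its largest entry, each $v(n)$ is entrywise within $\eta$ of one of the vectors

$$e_c+e_{c+1},\qquad -1\le c\le 2N,\tag{7}$$

and the value $c$ occurs for $n=p+2c$.

Let $g_l=1$ for even $l$ and $g_l=\gamma$ for odd $l$. We claim that, on any set of at most $2s+2$ coordinates, $g$ agrees with a combination of the vectors (7) with strictly positive coefficients. Different maximal runs of consecutive coordinates involve different vectors (7), so it suffices to treat one run. A run is part of a pattern $\gamma,1,\gamma,\dots,1,\gamma$ with $s+1$ ones. Since $s(\gamma-1)<1$, we can choose numbers $y_j=y_0+j(\gamma-1)$ in $(0,1)$ for $0\le j\le s$. The positive coefficients

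$$\gamma-y_0,\quad y_0,\quad 1-y_0,\quad y_1,\quad 1-y_1,\quad\dots,\quad y_s,\quad 1-y_s,\quad \gamma-1+y_s$$

have the required consecutive sums, which proves the claim. The vectors (7) span $\mathbb R^{2N+1}$. So, for large $R$, the claim also holds for the vectors $v(p+2c)$.

We have obtained finitely many polynomial kernels, one for each set of coordinates. Put $\alpha_{k_l}=\beta_{k_l}=g_l/\omega_l$. For every other $k$, let $\alpha_k=0$ and let $\beta_k$ be the largest value of $\lambda_k$ among those kernels. The first property follows.

The alternating sum of the entries of each vector (7) is nonnegative. Hence every $F=\sum_{n\text{ even}} b_nv(n)$ with $b_n\ge0$ satisfies

$$\sum_l(-1)^lF_l\ge-(2N+1)\,\eta\sum_lF_l .$$

If $g\le F\le Cg$, the left side is at most the negative number $C(N+1)-\gamma N$, while the right side is $O(\eta)$. This is impossible for large $R$. ∎

Under (b), the constant is optimal for $s=1$, by Theorem 5.2 below. We do not know whether it is optimal under (b) for $s\ge2$.

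The first consequence implies that the native space of any continuous positive definite function of $x\cdot y$ on $S^m$ contains a largest native space coming from $\mathcal D$.

**Corollary 4.3** *Let $\{a_k\}$ be nonnegative and of finite trace. Among the kernels in $\mathcal D$ with $\lambda_k\le a_k$ for all $k$, there is one, $K$, such that every other one, $K'$, satisfies $\lambda_k(K')\le2\lambda_k(K)$ for all $k$.*

**Proof** Let $\alpha_k$ be the supremum of $\lambda_k(K')$ over these kernels. It is attained, by Lemma 2.3. So hypothesis (a) of Theorem 4.1 holds with $s=1$ and $\beta_k=a_k$. Divide the resulting kernel by 2. ∎

The second consequence describes both the orders of decay and the exact asymptotics that occur in $\mathcal D$. We say that some terms of $\{a_k\}$ are *matched within $C$* if a kernel in $\mathcal D$ has $a_k\le\lambda_k\le Ca_k$ at their indices.

**Corollary 4.4** *Let $\{a_k\}$ be positive and of finite trace.*

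(i) *Some $K\in\mathcal D$ has $\lambda_k(K)\asymp a_k$ if and only if, for some $C$, any three terms with indices of one parity are matched within $C$.*

(ii) *Some $K\in\mathcal D$ has $\lambda_k(K)\sim a_k$ if and only if, for each $s\ge1$, there is $\kappa$ such that any $2s+1$ terms with indices $k\ge\kappa$ of one parity are matched within $1+1/s$.*

**Proof** Necessity follows by rescaling $K$, whose eigenvalues are all positive because $\lambda_k\ge\lambda_{k+2}$. Sufficiency in (i) is Theorem 4.1 with $s=1$.

In (ii), Theorem 4.1 gives $K_s\in\mathcal D$ with $a_k\le\lambda_k(K_s)\le(1+1/s)^2a_k$ for large $k$. Join $K_s$ to $K_{s+1}$ by $s$ equal linear steps, and list the coefficient sequences so obtained as $b^{(1)},b^{(2)},\dots$. Writing $\lambda_k(b)=\sum_n b_n\mu(k,n)$, we have numbers $\varepsilon_j\to0$ such that

$$|\lambda_k(b^{(j)})-a_k|\le\varepsilon_ja_k,\qquad \lambda_k\big(|b^{(j+1)}-b^{(j)}|\big)\le\varepsilon_ja_k,\qquad k\ge n_j,$$

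provided that $n_j$ is large enough. We choose $n_1<n_2<\cdots$ so that, in addition, for $j\ge2$,

$$\sum_{n\ge n_j}\big(b^{(1)}_n+\dots+b^{(j)}_n\big)\mu(k,n)\le2^{-j}a_k,\qquad k<n_{j-1}.$$

Let $b_n=b^{(j)}_n$ for $n_j\le n<n_{j+1}$, and $b_n=0$ for $n<n_1$. Every $\lambda_k(b)$ is then finite. If $n_j\le k<n_{j+1}$, the indices $n<n_{j+1}$ contribute nothing to $\lambda_k(b)-\lambda_k(b^{(j)})$. Those in $[n_{j+1},n_{j+2})$ contribute at most $\varepsilon_ja_k$ in absolute value, and the remaining ones at most $2^{-j}a_k$. Thus $\lambda_k(b)\sim a_k$, and $\sum b_n<\infty$ by (4). ∎

## 5 The three-term criterion

In this section, we make the case $s=1$ explicit. We compare a sequence with kernels that have two neighboring terms, which play the role of the principal representations of Markov and Krein ([14]).

Let $\phi_k$ be the piecewise linear interpolant of $n\mapsto\mu(k,n)$ on the nonnegative integers of the parity of $k$. If $\tau=n+2\theta$ with $n\equiv k\pmod2$ and $0\le\theta<1$, then $\phi_k(\tau)$ is the $k$-th eigenvalue of

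$$(1-\theta)(x\cdot y)^n+\theta(x\cdot y)^{n+2}.\tag{8}$$

By (2), the function $r_k=\phi_{k+2}/\phi_k$ maps $[k,\infty)$ continuously and strictly increasingly onto $[0,1)$. For a positive sequence with $a_{k+2}<a_k$, define the *effective degree* $\tau_k>k$ by

$$r_k(\tau_k)=\frac{a_{k+2}}{a_k}.$$

Again by (2), $\tau_k$ lies in the same interval $[n,n+2)$, $n\equiv k \pmod 2$, as $k+h_k$, where

$$h_k=(2k+m+1)\,\frac{a_{k+2}}{a_k-a_{k+2}}.\tag{9}$$

Within that interval it is found from a linear equation. The *three-term condition* is

$$a_{k+2}<a_k\quad\text{and}\quad\tau_k\le\tau_{k+2},\qquad k=0,1,2,\dots\tag{10}$$

**Lemma 5.1** *Positive numbers $a_k,a_{k+2},a_{k+4}$ are the corresponding eigenvalues of a kernel in $\mathcal D$ if and only if $a_k>a_{k+2}>a_{k+4}$ and $\tau_k\le\tau_{k+2}$. In that case,*

$$\frac{a_{k+4}}{a_{k+2}}\ge\frac{a_{k+2}}{a_k}-\frac{2}{2k+m+1}.\tag{11}$$

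**Proof** For $n=k,k+2,\dots$, consider the points $(u_n,v_n)=(\mu(k+2,n),\mu(k+4,n))/\mu(k,n)$. By Lemma 2.2, the triple is attained exactly when $(u,v)=(a_{k+2},a_{k+4})/a_k$ belongs to their convex hull.

Put $B=2k+m+1$. By (2), the points lie on the graph of

$$\psi(u)=u\,\frac{(B+2)u-2}{B+2-2u}.$$

This is an affine function plus a positive multiple of $1/(B+2-2u)$, so it is strictly convex on $[0,1]$. The points start at $(0,0)$ and tend to $(1,1)$. Apart from the origin, their convex hull is therefore the set where $0<u<1$ and $L(u)\le v<u$, with $L$ the polygonal line through them.

That line is traced by $(\phi_{k+2}(\tau),\phi_{k+4}(\tau))/\phi_k(\tau)$. So $v\ge L(u)$ means

$$\frac{a_{k+4}}{a_{k+2}}\ge\frac{\phi_{k+4}(\tau_k)}{\phi_{k+2}(\tau_k)} .$$

If $\tau_k>k+2$, this says that $\tau_{k+2}\ge\tau_k$. If $\tau_k\le k+2$, both inequalities hold automatically. Finally, (11) follows from $v\ge\psi(u)$ and $\psi(u)/u=u-2(1-u^2)/(B+2-2u)$. ∎

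For a positive sequence $a=\{a_k\}$ of finite trace, let $C(a)\in[1,\infty]$ be the infimum of the constants within which the whole sequence is matched. Put also

$$D(a)=\sup_k\ \inf_{\tau\ge k}\ \sup_{l\equiv k\ (\mathrm{mod}\ 2)}\ \frac{a_k\,\phi_l(\tau)}{a_l\,\phi_k(\tau)} .$$

**Theorem 5.2** *Let $a=\{a_k\}$ be positive and of finite trace.*

(i) *If $a$ is the eigenvalue sequence of a kernel in $\mathcal D$, then (10) holds.*

(ii) *If (10) holds, then some $K\in\mathcal D$ satisfies $a_k\le\lambda_k(K)\le2a_k$ for all $k$. For each $m$, the constant 2 is the smallest that works for all such sequences.*

(iii) *In general, $D(a)\le C(a)\le2D(a)$.*

*Consequently, $\{\sum f_k:\sum\|f_k\|^2/a_k<\infty\}$ is the native space of a kernel in $\mathcal D$ if and only if $a$ is comparable to a sequence satisfying (10), and if and only if $D(a)<\infty$.*

**Proof** Part (i) is contained in Lemma 5.1. The existence statement in (ii) follows from that lemma and Theorem 4.1(b) with $s=1$.

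For (iii), suppose that $a_k\le\lambda_k\le Ca_k$ for all $k$. Fix $k$ and let $\tau$ be the $k$-th effective degree of $\{\lambda_l\}$. By (i) and the monotonicity of $r_l$, we have $\lambda_{l+2}/\lambda_l\le r_l(\tau)$ for $l<k$ and $\lambda_{l+2}/\lambda_l\ge r_l(\tau)$ for $k\le l<\tau$, where $l\equiv k \pmod 2$. Multiply these inequalities and note that $\phi_l(\tau)=0$ for $l\ge\tau+2$. This gives

$$\frac{\phi_l(\tau)}{\phi_k(\tau)}\le\frac{\lambda_l}{\lambda_k}\le C\,\frac{a_l}{a_k},\qquad l\equiv k\pmod2 .$$

Thus $D(a)\le C$. Conversely, let $D'>D(a)$. For each $k$, a multiple of a kernel (8) has $\lambda_k=a_k$ and $\lambda_l\le D'a_l$ for all $l$. Theorem 4.1(a) with $s=1$ gives $C(a)\le2D'$.

It remains to show that 2 is optimal in (ii). Let $\varepsilon>0$ and let $p$ be a large even integer. Take $K'=(x\cdot y)^qe^{x\cdot y}$, with $q$ so large that $\lambda_{p+2}(K')\ge(1-\varepsilon)\lambda_p(K')$, as (2) allows. Put $a_l=\mu(l,p)/\mu(p,p)$ for even $l\le p$, and $a_l=\lambda_l(K')/\lambda_p(K')$ for all other $l$. Then $\tau_l=p$ for even $l<p$ and $\tau_p>p$. Together with (i) for $K'$, this shows that (10) holds.

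Suppose that a kernel with coefficients $b_n$ has $a_l\le\lambda_l\le Ca_l$ for all $l$. Let $t=\lfloor\sqrt p\rfloor$ and $k=p-2t$. For even $n$ and even $l\le p$, write $f_n(l)=\mu(l,n)/\mu(l,p)$. The monotonicity of (3) in its first index gives

$$\frac{f_n(k)}{f_n(p)}\le\frac{f_{p+2}(k)}{f_{p+2}(p)}\le\frac2{t+1}\quad(n>p),\qquad \frac{f_n(k)}{f_n(0)}\le\frac{f_{p-2}(k)}{f_{p-2}(0)}\le\frac{4t}p\quad(n<p).$$

Since $\lambda_l/a_l=\mu(p,p)\sum_{n\text{ even}}b_nf_n(l)$, we obtain

$$1\le\frac{\lambda_k}{a_k}\le b_p\,\mu(p,p)+C\Big(\frac2{t+1}+\frac{4t}p\Big).$$

On the other hand, (2) gives $C\ge\lambda_p\ge b_p\mu(p,p)+\lambda_{p+2}\ge b_p\mu(p,p)+1-\varepsilon$. Letting $p\to\infty$ and $\varepsilon\to0$, we see that no $C<2$ works for all these sequences. ∎

## 6 Recovering the coefficients

In this section, we turn from existence to uniqueness. We first find the exact range of (1). Note that $\mu(k,k)\asymp2^{-k}k^{-(m-1)/2}$. The sufficiency part follows the argument of [2, 3], which was extended to $\delta=1/2$ in [20].

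**Proposition 6.1** *Let $K\in\mathcal D$ have all $b_n>0$. Then (1) holds if and only if $b_{n+2}=O(b_n/n)$.*

**Proof** By (3), consecutive nonzero terms in the series for $\lambda_k(K)$ have the quotient

$$\rho(k,n)=\frac{b_{n+2}}{b_n}\cdot\frac{(n+1)(n+2)}{(n+2-k)(n+k+m+1)} .\tag{12}$$

If (1) holds, then $\rho(k,k)\asymp k\,b_{k+2}/b_k$ is bounded. Conversely, if $(n+2)b_{n+2}\le Bb_n$ for all $n$, then $\rho(k,k+2j)\le B/(2j+2)$. So the series lies between its first term and $e^{B/2}$ times that term. ∎

Call $K\in\mathcal D$ *rigid* if every $K'\in\mathcal D$ with $\lambda_k(K')\asymp\lambda_k(K)$ has coefficients $b'_n\asymp b_n$ as $n\to\infty$.

**Theorem 6.2** *Let $K\in\mathcal D$ have all $b_n>0$. Then $K$ is rigid if and only if $b_{n+2}=o(b_n/n)$.*

**Proof** Assume that $b_{n+2}=o(b_n/n)$. Proposition 6.1 gives $\lambda_{k+2}(K)=o(\lambda_k(K)/k)$, and the same holds for any $K'$ with comparable eigenvalues. By (2),

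$$0\le\lambda_k(K')-b'_k\,\mu(k,k)\le\frac{2k+m+3}2\,\lambda_{k+2}(K')=o(\lambda_k(K')).$$

Hence $b'_k\mu(k,k)\sim\lambda_k(K')\asymp b_k\mu(k,k)$, and $K$ is rigid.

Now assume that $K$ is rigid. Put $\pi(k,n)=b_n\mu(k,n)/\lambda_k(K)$, so that $\sum_n\pi(k,n)=1$. Let $\pi_n=\max_k\pi(k,n)$.

We first show that $\pi_n\to1$. Otherwise $\pi_n\le1-\varepsilon$ for some $\varepsilon>0$ and infinitely many $n$. Among these, choose $n_1<n_2<\cdots$ with $\pi(k,n_j)\le2^{-j}\varepsilon$ for $k\le n_{j-1}$, $j\ge2$. For a given $k$, the indices $n_j<k$ contribute nothing to $\sum_j\pi(k,n_j)$. The first remaining index contributes at most $1-\varepsilon$, and all later ones together at most $\varepsilon/2$. Deleting the coefficients $b_{n_j}$ therefore leaves the order of the eigenvalues unchanged, contrary to rigidity.

Let $k(n)\le n$ be an index at which $\pi_n$ is attained, and let $n$ be large. Since $\pi_n>1/2$, we have $\rho(k(n),n)<1$. As $\rho(k,n)$ increases with $k$, it follows that $\pi(k,n+2)<1/2$ for all $k\le k(n)$. Hence $k(n+2)\ge k(n)+2$. Along each parity, $n-k(n)$ is thus eventually a constant even number $d\ge0$, and $\rho(n-d,n)\to0$.

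If $d\ge2$, then $\pi(n+2-d,n+2)\to1$ forces $\rho(n+2-d,n)\to\infty$. But (12) gives $\rho(n+2-d,n)\le2\rho(n-d,n)$, a contradiction. So $d=0$ and $\rho(n,n)\to0$, which means that $b_{n+2}=o(b_n/n)$. ∎

**Example (regular rates)** Let $a_k=a(k)>0$ have finite trace, where $a$ is a logarithmico-exponential function in the sense of Hardy. Such functions are eventually monotone, and (9) defines another function of this kind. Then $a_k\asymp\lambda_k(K)$ for some $K\in\mathcal D$.

Indeed, if $h_k$ is eventually nondecreasing, then $\tau_k\le\tau_{k+2}$ for large $k$. In each parity, fix such a large $k$ and replace the terms $a_l$, $l<k$, by $a_k\phi_l(\tau_k)/\phi_k(\tau_k)$. The new sequence satisfies (10), and Theorem 5.2 applies. Otherwise $h_k$ is bounded, so $a_{k+2}=O(a_k/k)$, and Proposition 6.1 applies to $b_k=a_k/\mu(k,k)$.

**Example (an impossible rate)** The decreasing sequence $a_k=\exp(-2k+\sqrt k\,\sin\sqrt k)$ is not comparable to the eigenvalues of any kernel in $\mathcal D$, in any dimension. If it were, the quotients $\lambda_{k+2}/\lambda_k$ would be bounded away from zero. Summing (11) in logarithmic form would then give

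$$\log\lambda_{k-h}-2\log\lambda_k+\log\lambda_{k+h}\ge-\frac{Ch^2}k$$

for large $k$ and even $h\le k/2$. Take $k$ nearest to $(2\pi j+\pi/2)^2$ and $h$ the even integer nearest to $2\pi\sqrt k$. As $j\to\infty$, the right side stays bounded, while the left side is $-(4+o(1))\sqrt k$.

**Example (Gaussian kernel)** For $r>0$, the kernel $\exp(-\|x-y\|^2/r)$ has the coefficients $b_n=e^{-2/r}(2/r)^n/n!$. Here $b_{n+2}/b_n\asymp n^{-2}$, so it is rigid by Theorem 6.2. A kernel in $\mathcal D$ that shares its native space on a single sphere $S^m$ must have coefficients of the order $(2/r)^n/n!$. It then shares its native space on every sphere.
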